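# FEATURE BAGGING BY DIRECT EXPANSION: SHORTER PROOFS AND A SHARPER ALIGNMENT BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two recent theorems compare feature bagging with full adaptive search. One is an alignment bound under general feature covariance, and the other is an exact risk and signal-to-noise ratio (SNR) identity for recursive fits. Their proofs separate restriction from diversity through the ambiguity identity and then analyze each part. We prove both theorems at full strength by expanding the ensemble directly. The alignment bound reduces to one observation: two members cannot select the same feature unless the second is offered the first one's choice. This argument needs no variance calculation and improves the guaranteed averaging gain by a factor of at least $p/m$ when $m$ of $p$ features are searched. The recursive identity follows from one orthogonal expansion of the whole forest, which covers fixed and random targets together.

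## 1 INTRODUCTION

Feature bagging runs an adaptive learner several times, offers each of its searches a random subset of the features, and averages the results (Breiman, 2001). Anonymous (2027), which we call the *source paper*, proves two theorems about the resulting change in squared risk. Its Theorem 2.2 bounds the change for one-feature regression with correlated covariates. Its Theorem 3.1 computes the change exactly for recursive fits, and contains the one-search SNR identity of its Proposition 2.1. Either could be called the main theorem, so we prove both.

The original proofs begin with an auxiliary result, the ambiguity identity. It writes the change in risk as the cost of restricting one fit minus a multiple of that fit's variance. The variance then needs its own argument. For the first theorem this is a spectral comparison followed by a calculation with selection probabilities. For the second it is a martingale decomposition.

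Neither theorem needs this separation. The squared norm of an average is an average of inner products, and these can be handled directly. For one search, a single inequality bounds all of them. For recursive fits, the forest can be written as a sum whose cross terms all vanish.

**Contributions.** First, we prove the alignment bound without the ambiguity identity, a variance bound, or the distribution of the selected feature. The shorter argument gives a stronger theorem. With $\gamma=m/p$, the factor $\gamma(1-\gamma)$ improves to $1-\gamma$, so dominance at the null extends to budgets such as $m=\lceil\sqrt p\rceil$. The eigenvalue condition also weakens to a bound on pairwise correlations.

Second, we obtain both parts of the recursive theorem from one orthogonal expansion. The original proof was already short, and the saving here is smaller. One calculation replaces both the ambiguity identity and the separate variance decomposition.

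### 1.1 Related work

The closest work is the source paper, and we know of no other proofs of its two theorems. The models, hybrid fits, and stagewise quantities below come from it. We also retain its concentration step for column norms, its martingale increments, and its calculation of the posterior risk of a projection. We invoke none of its results.

The ambiguity identity is due to Krogh & Vedelsby (1994), and orthogonality of martingale increments is classical (Doob, 1953). Expanding ensemble risk over pairs of members is also standard (Ueda & Nakano, 1996; Breiman, 2001; Du et al., 2024, Proposition 3.1). Mei et al. (2024) express such pair terms through the split coordinates that two trees share, for independent covariates and partitions that do not depend on the training data. Chen et al. (2026) show that feature subsampling shrinks the norm of a forward-selection ensemble under orthogonal design. We combine the pair expansion with the largest pairwise correlation, known as coherence in sparse approximation (Donoho & Elad, 2003). This permits both correlated features and adaptive selection.

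**Notation and roadmap.** Every feature subset is uniform among the size-$m$ subsets of $[p]=\{1,\dots,p\}$, and different subsets are independent. An ensemble has $B\ge1$ members. Throughout,
$$\gamma=m/p,\qquad \theta=1-B^{-1}.$$
Sections 2 and 3 state the one-search and recursive results. The appendix compares the arguments with the originals and gives complete proofs.

## 2 ALIGNMENT THEORY FOR ONE ADAPTIVE SEARCH

We first bound the risk gap for every data set and then specialize to Gaussian designs. An example shows that the resulting constant is close to optimal.

### 2.1 One-feature fits under general covariance

Let $\Sigma$ be a $p\times p$ positive semidefinite matrix with unit diagonal. Write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|u\|_\Sigma^2=u^\top\Sigma u$, and set
$$\lambda_-=\lambda_{\min}(\Sigma),\qquad \rho=\max_{i\ne j}|\Sigma_{ij}|\in[0,1],$$
with $\rho=0$ if $p=1$. The data $\mathcal D=(X,y)$ consist of a design with nonzero columns $x_1,\dots,x_p\in\mathbb R^n$ and a response $y\in\mathbb R^n$. Feature $j$ has scale, least-squares coefficient, and score
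$$g_j=\frac{\|x_j\|^2}{n},\qquad b_j=\frac{x_j^\top y}{\|x_j\|^2},\qquad s_j=g_jb_j^2.$$
Put $g_-=\min_jg_j$, $g_+=\max_jg_j$, and $M=\max_js_j$.

Order the features by score, with a fixed rule for ties. Let $j_*$ be the best feature overall and $J_\xi$ the best feature in a subset $\xi$. With $e_j$ the $j$th coordinate vector, the corresponding fits are $\widehat\beta_F=b_{j_*}e_{j_*}$ and $\widehat\beta_\xi=b_{J_\xi}e_{J_\xi}$. The ensemble $\bar\beta_B$ is the mean of $B$ subset fits. For a signal $\beta\in\mathbb R^p$, define the risk gap and the alignment term by
$$\Gamma=\mathbb E\|\bar\beta_B-\beta\|_\Sigma^2-\|\widehat\beta_F-\beta\|_\Sigma^2,\qquad A_\beta=\langle\widehat\beta_F-\mathbb E\widehat\beta_\xi,\beta\rangle_\Sigma .$$
These expectations are over the subsets, with $\mathcal D$ fixed.

**Theorem 2.1 (Alignment bound)** Let $c=\theta(1-\rho)(1-\gamma)$.

(i) For every $\mathcal D$ and $\beta$,
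$$\Gamma\le 2A_\beta+M\left\{\frac{1-c}{g_-}-\frac1{g_+}\right\}.\tag{1}$$

(ii) Suppose the rows of $X$ are independent $N(0,\Sigma)$ vectors, $n\to\infty$, and $\log p=o(n)$. Then
$$\Gamma\le 2A_\beta-cM+o_P(M)\le 2A_\beta-\theta\lambda_-\gamma(1-\gamma)M+o_P(M).\tag{2}$$

(iii) If in addition $\beta=0$, $\liminf c>0$, and $\Pr(M>0)\to1$, then $\Pr(\Gamma<0)\to1$.

The outer inequality in (2) is Theorem 2.2 of the source paper. No model for $y$ is required, so the linear model assumed there is covered. For normalized columns, (1) reads $\Gamma\le2A_\beta-cM$.

The three factors of $c$ summarize the proof. A fraction $\theta$ of the ordered pairs of members consists of two different members. In such a pair, the second member is not offered the first one's feature with probability $1-\gamma$. When that happens, the bound on their inner product drops by the fraction $1-\rho$.

### 2.2 Small budgets and sharpness

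The source paper obtains dominance at the null when $B>1$, $\lambda_-$ stays away from zero, and $m/p$ has a limit in $(0,1)$. In place of these conditions, part (iii) needs only $B>1$, $\limsup\rho<1$, and $\limsup m/p<1$. It therefore covers $m=o(p)$ and permits singular covariance matrices.

**Proposition 2.2 (Sharpness)** For all $p\ge2$ and $\rho\in[0,1]$, there are a matrix $\Sigma$ with this value of $\rho$ and data with $g_-=g_+=M=1$ such that, for all $m$, $B$, and $\beta$,
$$\Gamma\ge2A_\beta-(1+\gamma)c .$$
When $m=1$, these data give equality in (1).

Thus the constant $c$ in the deterministic bound is optimal within a factor $1+\gamma\le2$ at every budget.

## 3 FROM ONE SEARCH TO A WHOLE FOREST

Consider a learner that makes at most $T$ searches in a fixed order and returns an element of a real Hilbert space $\mathcal H$. Draw subsets $\xi_1,\dots,\xi_T$, ignoring any that the learner does not reach. The *hybrid* $H^{(t)}$ is the completed fit when searches $1,\dots,t$ use these subsets and all later searches use every feature. The endpoints are the full-search fit $H_F=H^{(0)}$ and the randomized fit $H=H^{(T)}$. The forest $\bar H_B$ averages $B$ copies of $H$ built from independent subsets.

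We consider two settings.

- *Fixed target.* A background $\mathcal A$ holds the data and all randomness other than the subsets. Hybrids are measurable functions of $\mathcal A$ and the subsets. For a fixed $f^*\in\mathcal H$, the risk is $\mathcal R(h)=\mathbb E[\|h-f^*\|^2\mid\mathcal A]$.
- *Gaussian target.* The design is fixed and $\mathcal H$ is finite dimensional. We observe $Z=F+\omega W$, where $F\sim N(0,a^2I)$, $W\sim N(0,I)$, and the subsets are independent, with $a\ge0$ and $\omega>0$. Hybrids are measurable functions of $Z$ and the subsets. The risk is $\mathcal R(h)=\mathbb E[\|h-F\|^2\mid Z]$, and $\kappa=a^2/(a^2+\omega^2)$.

All expectations below are conditional on $\mathcal A$ or on $Z$, respectively. The subsets take finitely many values, so averages over them are finite sums. Define
$$\Delta_t=\mathbb E(H\mid\xi_1,\dots,\xi_t)-\mathbb E(H\mid\xi_1,\dots,\xi_{t-1}),\qquad v_t=\mathbb E\|\Delta_t\|^2,$$
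$$\delta_t=\mathcal R(H^{(t)})-\mathcal R(H^{(t-1)}),\qquad d_t=\mathbb E\|H^{(t-1)}\|^2-\mathbb E\|H^{(t)}\|^2,$$
and put $V_T=\sum_{t=1}^Tv_t$ and $D_T=\sum_{t=1}^Td_t$.

**Theorem 3.1 (Recursive risk and SNR identities)** Let $B\ge1$.

(i) For a fixed target,
$$\mathcal R(\bar H_B)-\mathcal R(H_F)=\sum_{t=1}^T(\delta_t-\theta v_t).\tag{3}$$

(ii) For a Gaussian target, suppose that $H$ and $H_F$ are each orthogonal projections of $Z$. The projections may depend on $Z$ and the subsets. Then
$$\mathcal R(\bar H_B)-\mathcal R(H_F)=(2\kappa-1)D_T-\theta V_T.\tag{4}$$

This is Theorem 3.1 of the source paper, with the projection hypothesis imposed only on the two endpoints. Since $V_T\ge0$, the gap in (4) is nonpositive whenever $D_T\ge0$ and $a^2\le\omega^2$. When $D_T>0$, it is negative exactly when
$$\kappa<\frac12+\frac{\theta V_T}{2D_T}.$$

For $T=1$, a grouped search returns $\langle Z,\phi\rangle\phi$ for a selected unit vector $\phi$. This is a projection of $Z$ however the candidates are correlated. Full search maximizes its squared norm, so $D_1\ge0$. Hence (4) also gives Proposition 2.1 of the source paper, including its SNR boundary.

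## 4 DISCUSSION

Both theorems can be read from the inner products that make up the ensemble's squared norm. For one search, this also explains the improved constant. The original proof keeps only the variance contributed by the overall best feature, which is offered with probability $\gamma$. The pair argument applies to whichever feature a member selects, so it does not lose that factor.

The scope of the models is unchanged. The alignment bound concerns one-feature fits, and the SNR identity requires projections of one response under one inner product. We do not revisit the source paper's budget-ordering corollary or its tuning procedure.

## AI use statement

An AI system developed the arguments and wrote this paper. The proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. When feature bagging helps adaptive search: SNR theory and prospective mtry selection. Submission to *ICLR*, 2027.

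Leo Breiman. Random forests. *Machine Learning*, 45(1):5–32, 2001.

Xin Chen, Jason M. Klusowski, Yan Shuo Tan, and Chang Yu. Understanding randomization in greedy model search. arXiv:2506.15643, 2026. Also cited under the title "Revisiting randomization in greedy model search."

David L. Donoho and Michael Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences*, 100(5):2197–2202, 2003.

Joseph L. Doob. *Stochastic Processes*. Wiley, 1953.

Jin-Hong Du, Pratik Patil, Kathryn Roeder, and Arun Kumar Kuchibhotla. Extrapolated cross-validation for randomized ensembles. *Journal of Computational and Graphical Statistics*, 33(3):1061–1072, 2024.

Anders Krogh and Jesper Vedelsby. Neural network ensembles, cross validation, and active learning. In *Advances in Neural Information Processing Systems*, volume 7, 1994.

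Tianxing Mei, Yingying Fan, and Jinchi Lv. Exogenous randomness empowering random forests. arXiv:2411.07554, 2024.

Naonori Ueda and Ryohei Nakano. Generalization error of ensemble estimators. In *Proceedings of the International Conference on Neural Networks*, 1996.

Martin J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

## APPENDIX CONTENTS

1. Appendix A compares the steps of the original and new proofs.
2. Appendix B proves Theorem 2.1 by bounding one pair of members, and then proves Proposition 2.2.
3. Appendix C proves Theorem 3.1 by expanding the forest over all of its subset draws.

## A MAP OF THE ARGUMENTS

Table 1: Steps in the two sets of proofs. References in the middle column are to the source paper.

| Result | Original step | Treatment here |
|---|---|---|
| Both theorems | Ambiguity identity, from a pathwise decomposition and a second-moment calculation (Appendix A.3) | Not used |
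| Alignment | Restriction bound for one fit (Eq. 28) | Replaced by the pair bound (5) |
| Alignment | Spectral lower bound on the variance, through selection probabilities (Eq. 29) | Not used |
| Alignment | Variance contributed by the best feature (Eq. 30) | Not used |
| Alignment | Concentration of column norms | Retained |
| Recursive | Martingale decomposition of one fit, inserted into the ambiguity identity (Eqs. 40, 42) | One expansion of the forest, (7) |
| Recursive | Telescoping of hybrid risks (Eq. 41) | Retained |
| Recursive | Posterior risk of every hybrid | Needed for the two endpoints only |

The only cited result used in the proofs is the standard tail bound
$$\Pr\left(|\chi_n^2/n-1|\ge\epsilon\right)\le2e^{-n\epsilon^2/8},\qquad0<\epsilon<1$$
(Wainwright, 2019, Example 2.11). The original proof uses the same bound.

## B PROOFS FOR THE ONE-SEARCH THEORY

### B.1 Alignment bound

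*Proof of Theorem 2.1.* (i) Fix the data. Let member $k$ be offered the subset $\xi_k$ and select $J_k\in\xi_k$. Every coefficient satisfies $b_j^2=s_j/g_j\le M/g_-$. Moreover, $|\Sigma_{J_kJ_\ell}|$ is always at most one. It is at most $\rho$ when $J_k\notin\xi_\ell$, because then $J_k\ne J_\ell$. Hence
$$b_{J_k}b_{J_\ell}\Sigma_{J_kJ_\ell}\le\frac M{g_-}\Big(1-(1-\rho)\mathbf 1\{J_k\notin\xi_\ell\}\Big).\tag{5}$$
The average of the left side over all $B^2$ pairs $(k,\ell)$ is $\|\bar\beta_B\|_\Sigma^2$. A fraction $\theta$ of the pairs have $k\ne\ell$. For these, $\xi_\ell$ is independent of $J_k$, so the indicator has mean $1-\gamma$. Therefore
$$\mathbb E\|\bar\beta_B\|_\Sigma^2\le(1-c)M/g_-.$$
Expanding the two squared errors in $\Gamma$ gives
$$\Gamma=2A_\beta+\mathbb E\|\bar\beta_B\|_\Sigma^2-\|\widehat\beta_F\|_\Sigma^2.\tag{6}$$
Since $\|\widehat\beta_F\|_\Sigma^2=M/g_{j_*}\ge M/g_+$, this proves (1).

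(ii) Each $ng_j$ has the $\chi_n^2$ law. For fixed $\epsilon\in(0,1)$, a union bound gives
$$\Pr\Big(\max_j|g_j-1|\ge\epsilon\Big)\le2pe^{-n\epsilon^2/8}\to0.$$
As $0\le c\le1$, the expression in braces in (1) is $-c+o_P(1)$. This is the first inequality in (2). For $i\ne j$, the Rayleigh quotients of $\Sigma$ at $e_i\pm e_j$ are $1\pm\Sigma_{ij}$. Thus $1-\rho\ge\lambda_-\ge\gamma\lambda_-$, which also holds when $p=1$. The second inequality follows.

(iii) Here $A_\beta=0$. With probability tending to one, $M$ is positive and the expression in braces in (1) is negative. □

### B.2 Sharpness

*Proof of Proposition 2.2.* Let $\mathbf 1\in\mathbb R^p$ be the vector of ones. Take
$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top,\qquad n=p,\qquad X=\sqrt n\,I,\qquad y=X\mathbf 1.$$
Then $g_j=b_j=s_j=1$ for every $j$. The inner product of two members is one if they select the same feature and $\rho$ otherwise. By (6),
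$$\Gamma=2A_\beta-\theta(1-\rho)\Pr(J_\xi\ne J_{\xi'}),$$
where $\xi$ and $\xi'$ are independent subsets. If both subsets contain $j_*$, both select it. Hence the last probability is at most $1-\gamma^2=(1+\gamma)(1-\gamma)$. When $m=1$, it equals $1-\gamma$. □

## C PROOF FOR RECURSIVE FEATURE BAGGING

*Proof of Theorem 3.1.* Let $f$ denote the target, $f^*$ or $F$, and let $\mu=\mathbb EH$. Write $\xi_{k,t}$ and $\Delta_{k,t}$ for the subsets and increments of member $k$. In both settings, $f$ and the $BT$ subsets are conditionally independent. The increments of a member sum to that member minus $\mu$, so
$$\bar H_B-f=(\mu-f)+\frac1B\sum_{k=1}^B\sum_{t=1}^T\Delta_{k,t}.\tag{7}$$
List the terms in the order written, with $(k,t)$ ordered lexicographically. Averaging over $\xi_{k,t}$ alone sends $\Delta_{k,t}$ to zero and leaves every earlier term unchanged. Thus any two distinct terms have zero expected inner product, and
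$$\mathcal R(\bar H_B)=\mathcal R(\mu)+V_T/B.$$
Subtracting the case $B=1$ gives
$$\mathcal R(\bar H_B)=\mathcal R(H)-\theta V_T.\tag{8}$$

(i) Subtract $\mathcal R(H_F)$ from (8) and use $\sum_t\delta_t=\mathcal R(H)-\mathcal R(H_F)$.

(ii) Before conditioning, $F-\kappa Z$ and $Z$ are centered and jointly Gaussian, with cross-covariance $\{a^2-\kappa(a^2+\omega^2)\}I=0$. They are therefore independent, and $F$ has mean $\kappa Z$ given $Z$ and the subsets. Each $h\in\{H,H_F\}$ is an orthogonal projection of $Z$, so $\langle h,Z\rangle=\|h\|^2$ and
$$\mathcal R(h)=\mathbb E\|h\|^2-2\kappa\,\mathbb E\langle h,Z\rangle+\mathbb E\|F\|^2=(1-2\kappa)\,\mathbb E\|h\|^2+\mathbb E\|F\|^2.$$
Since $D_T=\|H_F\|^2-\mathbb E\|H\|^2$, this gives $\mathcal R(H)-\mathcal R(H_F)=(2\kappa-1)D_T$. Combining it with (8) proves (4). □
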